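\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\LS}{\Lambda_S}
\newcommand{\lS}{\lambda S}
\newcommand{\lT}{\lambda S^\top}
\newcommand{\LD}{\lambda\delta}
\newcommand{\ok}{\;!}
\newcommand{\red}{\twoheadrightarrow}
\newcommand{\cut}{{\downarrow}}
\newcommand{\co}{\sqsubseteq}
\newcommand{\cast}{\text{\copyright}}
\newcommand{\Rule}[3]{\dfrac{#1}{#3}\,\mathsf{#2}}
\newcommand{\rn}[1]{\textsf{#1}}
\DeclareMathOperator{\typ}{typ}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\sh}{sh}

\title{Automath-Style Calculi with Universes\\
Are Conservative over Pure Type Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The languages of the Automath family use one binder for functions and for
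function spaces. Some of them admit every term as a type, and allow a term to be
applied when one of its iterated types is an abstraction. Others build universes
by type inclusion. We combine these features in a calculus $\LS$ with
$\beta$-conversion, whose universes are given by an arbitrary specification $S$
of a Pure Type System $\lS$.

We prove that $\LS$ is conservative over $\lS$: in a context of $\lS$, a type of
$\lS$ is inhabited in one calculus if and only if it is inhabited in the other.
We also prove that reduction in $\LS$ preserves validity and types. Neither
theorem assumes that $S$ is functional or normalizing.

Finally, we prove Guidi's conjecture that $\eta$-expansion turns the extended
applicability condition of the formal system $\LD$ into the restricted one. We
show that expanding variables no longer suffices once a universe is added.
\end{abstract}

\section{Introduction}

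A $\lambda$-typed $\lambda$-calculus has a single binder $[x{:}A]$, and the type
of an abstraction is again an abstraction. The Automath languages \cite{SPA},
among them $\Lambda_\infty$ and Aut-QE, are of this kind, and so are Guidi's
system $\LD$ \cite{Gui14} and Weber's system \texttt{d} \cite{Web}. Three
features found in this family have no counterpart in Pure Type Systems (PTS's)
\cite{Bar}.

Firstly, in $\Lambda_\infty$ and $\LD$ any valid term may be declared as a type,
and any variable may be abstracted. So there are chains $x:p:K:\cdots$ of any
length, that is, terms of unboundedly many \emph{degrees}.

Secondly, their \emph{applicability condition} is extended. A term may be applied
when some iterated type of it converts to an abstraction, while the restricted
condition of a PTS looks at the first type only. Writing $\Gamma\vdash M\ok$ for
validity, the extension is expressed by the rule
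\[
\Rule{\Gamma\vdash M:F\qquad\Gamma\vdash F\,N\ok}{pure}{\Gamma\vdash M\,N:F\,N}.
\]

Thirdly, Aut-QE obtains universes by \emph{type inclusion}: a term of type
$[x{:}A]s$, where $s$ is a sort, also has type $s$. One term, possibly a
variable, then serves both as a family of types and as its product.

The conclusion of \cite{Gui14} raises three issues about these features. It
conjectures that every closure valid in $\LD$ has an $\eta$-equivalent form
satisfying the restricted condition. It asks for the logical meaning of the formal
$\eta$-expansions by which Brown \cite{Bro} brought the Automath text of Landau's
\emph{Grundlagen} into a PTS. And it poses the problem of adding universes while
keeping the good properties of the calculus, observing that type inclusion costs
either confluence or uniqueness of types. Behind all three lies a basic question:
does a $\lambda$-typed calculus prove anything that the PTS with the same
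universes does not?

The answers known to us are partial. Brown \cite{Bro} and Guidi \cite{Gui15}
translate one particular text. Kamareddine \cite{Kam} merges $\lambda$ and $\Pi$
in the $\lambda$-cube, keeping its degrees and its restrictions on abstraction.
Assaf \cite{Ass} shows that unrestricted abstraction is conservative over every
functional PTS, with two binders and the usual degrees. In 2022 Geuvers and
Nederpelt \cite{GN} still found the relation between Automath and the Calculus of
Constructions insufficiently described.

We define a calculus $\LS$ with all three features, for every PTS specification
$S$. Its conversion is $\beta$-conversion, and it has no definitions. Our main
contributions are the following.
\begin{enumerate}
\item $\LS$ is conservative over $\lS$ for every $S$ (Theorem~\ref{t:cons}). If
$S$ has enough axioms and rules, and all declared types have sorts, then formal
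$\eta$-expansions alone translate $\LS$ into $\lS$.
\item Reduction in $\LS$ preserves validity and types for every $S$, and types are
unique up to inclusion and the choice of a final sort (Theorem~\ref{t:pres}).
\item The conjecture of \cite{Gui14} holds for the whole of $\LD$, and it suffices
to expand variables. With one universe, this is no longer enough
(Theorem~\ref{t:eta}).
\end{enumerate}

The preservation proofs of the Automath tradition \cite{vD,Gui14} use induction on
degrees or on ``big trees''. Neither is available here, since $S$ may have the
axiom $\star:\star$. We label each application with a domain, and contract a redex
only when the label is right. This device adapts the tight reduction of Melli\`es
and Werner \cite{MW}; see also \cite{SH}, and \cite{CC} for a semantic way of
avoiding normalization.

For conservativity we follow Assaf's idea of reducibility relative to $\lS$. Two
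new obstacles arise. A term of $\LS$ has several readings in $\lS$, so we need a
coherence theorem in the sense of \cite{CG}, without normal forms. Moreover, the
reducibility predicate cannot be defined by recursion on the syntax of types: if
$x:p:K$, then the instance of $K$ decides whether $p$ is a type of $\lS$ at all.
We obtain the predicate as an alternating fixed point in the sense of \cite{VG}.

Section~\ref{s:defs} contains the definitions, Section~\ref{s:props} the
propositions, and Section~\ref{s:concl} our conclusions. The notation is collected
in Appendix~\ref{a:not}.

\section{Definition of $\LS$}\label{s:defs}

We present the calculus in Section~\ref{d:lang}. The other notions serve the
proofs: labelled applications (Section~\ref{d:lab}) for preservation; PTS's,
elaboration and membership (Sections~\ref{d:pts}--\ref{d:mem}) for conservativity;
and shapes (Section~\ref{d:shape}) for the conjecture on $\LD$.

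We fix a \emph{specification} $S=(\mathcal S,\mathcal A,\mathcal R)$: a set
$\mathcal S$ of sorts, with arbitrary sets $\mathcal A\subseteq\mathcal S^2$ of
axioms and $\mathcal R\subseteq\mathcal S^3$ of rules. Variables have names, and
bound variables are always chosen fresh.

\subsection{Language and Validity}\label{d:lang}

\begin{definition}[terms and environments]
Terms are given by
\[ A,B,C,D,F,G,M,N ::= s\mid x\mid [x{:}A]M\mid M\,N. \]
Environments $\Gamma,\Theta$ are lists of declarations $x{:}A$ of distinct
variables, and $[\Theta]M$ abstracts $M$ over $\Theta$. Reduction $\to$ is the
compatible closure of $([x{:}A]M)\,N\to M[x:=N]$. We write $\red$ for its
reflexive and transitive closure, and $\equiv$ for conversion. \qed
\end{definition}

\begin{definition}[validity and type assignment]
Figure~\ref{f:rules} defines the validity of environments, the validity
$\Gamma\vdash M\ok$ of terms, and the type assignment $\Gamma\vdash M:A$. We omit
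$\Gamma$ when it is clear. \qed
\end{definition}

\begin{figure}[ht]
\begin{gather*}
\Rule{}{empty}{\emptyset\text{ valid}}\qquad
\Rule{\Gamma\vdash A\ok}{env}{\Gamma,x{:}A\text{ valid}}\qquad
\Rule{\Gamma\text{ valid}}{sort}{\Gamma\vdash s\ok}\qquad
\Rule{\Gamma\vdash M:A}{typed}{\Gamma\vdash M\ok}\\[2mm]
\Rule{\Gamma\text{ valid}\quad(s,s')\in\mathcal A}{axiom}{\Gamma\vdash s:s'}\qquad
\Rule{\Gamma\text{ valid}\quad x{:}A\text{ in }\Gamma}{var}{\Gamma\vdash x:A}\\[2mm]
\Rule{\Gamma\vdash A\ok\quad\Gamma,x{:}A\vdash M\ok}{bind}{\Gamma\vdash[x{:}A]M\ok}\qquad
\Rule{\Gamma\vdash A\ok\quad\Gamma,x{:}A\vdash M:B}{abs}{\Gamma\vdash[x{:}A]M:[x{:}A]B}\\[2mm]
\Rule{\Gamma\vdash M\ok\quad\Gamma\vdash D\ok\quad\Gamma\vdash N:D\quad M\equiv[x{:}D]B}
{appl}{\Gamma\vdash M\,N\ok}\\[2mm]
\Rule{\Gamma\vdash M:F\quad\Gamma\vdash F\,N\ok}{pure}{\Gamma\vdash M\,N:F\,N}\qquad
\Rule{\Gamma\vdash M:A\quad\Gamma\vdash B\ok\quad A\equiv B}{conv}{\Gamma\vdash M:B}\\[2mm]
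\Rule{\Gamma\vdash M:[\Theta][x{:}A]s_2\quad\Gamma,\Theta\vdash A:s_1\quad
(s_1,s_2,s_3)\in\mathcal R}{incl}{\Gamma\vdash M:[\Theta]s_3}
\end{gather*}
\caption{The calculus $\LS$}\label{f:rules}
\end{figure}

The set $\mathcal R$ controls type inclusion only. It does not restrict
abstraction. The extended applicability condition is expressed by the next notion.

\begin{definition}[acceptance]\label{df:acc}
The term $M$ \emph{accepts} $D$ in $n$ steps if there are valid terms
$F_0=M,F_1,\dots,F_n$ with $F_i:F_{i+1}$ for $i<n$, and $F_n\equiv[x{:}D]B$ for
some $B$. \qed
\end{definition}

\subsection{Labelled Applications}\label{d:lab}

\begin{definition}[labelled terms]\label{df:lab}
Labelled terms have applications $M\cdot_D N$, where the label $D$ is itself a
labelled term. Their reduction $\to$ is the least relation that is compatible with
all constructors, labels included, and satisfies
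\[ ([x{:}A]M)\cdot_D N\to M[x:=N]\qquad\text{whenever }A\equiv D. \]
Here $\equiv$ is the equivalence generated by this same relation. Deleting the
labels of $M$ gives $M^-$. A term is \emph{rigid} if it converts to a sort applied
to $k\ge0$ arguments, and \emph{absurd} if it does so with $k\ge1$. \qed
\end{definition}

\begin{definition}[labelled calculus]
The labelled calculus has the rules of Figure~\ref{f:rules}, with the label $D$ on
the applications displayed in \rn{appl} and \rn{pure}, and one more rule:
\[
\Rule{\Gamma\vdash M\ok\quad\Gamma\vdash B\ok\quad B\text{ absurd}}{void}{\Gamma\vdash M:B}.
\]
Acceptance is defined as before. \qed
\end{definition}

Rule \rn{void} breaks a circle. To prove preservation we would like to know that
no absurd term is valid, but this fact depends on preservation. The rule lets us
prove preservation first, and then turns out never to apply. The results on labels
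are in Section~\ref{p:lab}.

\subsection{Pure Type Systems}\label{d:pts}

We use $E,P,Q,R,T$ for the terms of $\lS$ and $\Delta,\Xi$ for its contexts, and
write $\Delta\vdash_S P:T$ for its judgment. A \emph{type} of $\lS$ is a sort or a
term typed by a sort. A term is \emph{legal} if it is a sort or is typable. The
\emph{erasure} $|P|$ replaces both $\lambda x{:}E$ and $\Pi x{:}E$ by $[x{:}|E|]$.

We use confluence, weakening, substitution, conversion of declarations, generation,
correctness of types and subject reduction for PTS's \cite{Bar}, and the following
published facts.
\begin{itemize}
\item (Strengthening \cite{Jut}.) In every PTS, if $\Delta,\Xi\vdash P:T$ and the
variables of $\Xi$ are not free in $P$ or $T$, then $\Delta\vdash P:T$.
\item (Weak uniqueness of types \cite{Jut}.) In every PTS, two types $T,T'$ of one
term satisfy $T\simeq T'$. This means that $T\equiv T'$, or that $T\equiv\Pi\Xi.s$
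and $T'\equiv\Pi\Xi.s'$ with the same $\Xi$.
\item (Girard's paradox \cite{Bar}.) The PTS with axiom $(s,s)$ and rule $(s,s,s)$
has a closed term of type $\Pi X{:}s.X$.
\end{itemize}

\subsection{Coercion and Elaboration}\label{d:elab}

To compare the readings of a term we work in the PTS $\lT$ specified by
$(\mathcal S,\mathcal S^2,\mathcal S^3)$. It contains $\lS$ and allows every
product. In this subsection, typing refers to $\lT$.

\begin{definition}[coercion]\label{df:co}
A term $P$ has \emph{arity} $n$ if it has a type
$\Pi x_1{:}E_1\dots\Pi x_n{:}E_n.s$. In this case we put $P\cut n=P$ and, for
$k<n$,
\[
P\cut k=\lambda x_1{:}E_1\dots\lambda x_k{:}E_k.\,
\Pi x_{k+1}{:}E_{k+1}\dots\Pi x_n{:}E_n.\,P\,x_1\cdots x_n.
\]
For typable $P$ and $Q$, we call $Q$ a \emph{coercion} of $P$, written $P\co Q$,
if $Q\equiv P$ or $Q\equiv P\cut k$ for some $k$. Two terms are \emph{comparable}
if one is a coercion of the other. \qed
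\end{definition}

Convertible typable terms have a common reduct, so their types are related by
$\simeq$. Hence the arity, when it exists, and the $E_i$ up to conversion depend
only on the conversion class of $P$. The term $P\cut k$ has arity $k$, and the
types are the terms of arity $0$. Notice that $|P\cut k|$ is an $\eta$-expansion
of $|P|$. That such an expansion may introduce a $\Pi$ was observed on examples in
\cite{Bro,Gui14}.

\begin{definition}[elaboration]\label{df:elab}
The relation $\Delta\vdash M\rhd_0P$ is defined by the rules below. Here $a$ is a
sort or a variable, and every right-hand side must be typable in its context.
\[
\frac{}{a\rhd_0a}\qquad
\frac{M\rhd_0P\quad N\rhd_0Q}{M\,N\rhd_0P\,Q}\qquad
\frac{A\rhd_0E\quad\Delta,x{:}E\vdash M\rhd_0P}{[x{:}A]M\rhd_0\lambda x{:}E.P}\qquad
\frac{M\rhd_0P\quad P\co Q}{M\rhd_0Q}
\]
We write $M\rhd P$ if $M\red M'$ and $M'\rhd_0P$ for some $M'$. \qed
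\end{definition}

No rule for $\Pi$ is needed, because $\lambda x{:}E.T\co\Pi x{:}E.T$ when $T$ is a
type. The results on elaboration are in Section~\ref{p:elab}.

\subsection{Membership}\label{d:mem}

A \emph{world} is a legal context $\Delta$ of $\lS$. It is \emph{extended} by
appending zero or more declarations. A term considered in a world has its free
variables declared there, but need not be valid in $\LS$.

\begin{definition}[codes and domains]\label{df:code}
In a world, $M$ is \emph{represented} by $P$ if $M\rhd P$ and $P$ is legal in
$\lS$. If moreover $P$ is a type of $\lS$, then $M$ is \emph{small} and $P$ is a
\emph{code} of $M$. We write $A\approx B$ if $A\equiv B$ or $A$ and $B$ have a
common code. We say that $M$ \emph{takes} $D$ in either of these cases:
\begin{itemize}
\item[(t1)] $M\red[x{:}A]B$ with $A\approx D$;
\item[(t2)] $M$ is represented, $M\rhd P_0$ for some $P_0$ of type $\Pi x{:}E.T$
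in $\lT$, and $D\rhd E$. \qed
\end{itemize}
\end{definition}

\begin{definition}[membership]\label{df:mem}
Let $X$ be a set of triples $(\Delta,M,A)$. We define $\Psi(X)$ inductively: it
contains $(\Delta,M,A)$ if one of the following holds in $\Delta$.
\begin{itemize}
\item[(m1)] $A$ has a code $T$, and $M\rhd P$ for some $P$ with
$\Delta\vdash_SP:T$.
\item[(m2)] $A$ is not small, $M$ and $A$ both take some $D$, and $\Psi(X)$
contains $(\Delta',M\,N,A\,N)$ whenever $\Delta'$ extends $\Delta$ and $X$
contains $(\Delta',N,D)$.
\end{itemize}
The operator $\Psi$ reverses inclusion, so $\Psi\circ\Psi$ has a fixed point $X$
by Tarski's theorem. Put $X'=\Psi(X)$, so that $X=\Psi(X')$. We write $M\in A$ in
$\Delta$ if $X$ contains $(\Delta,M,A)$, and $M\in'A$ if $X'$ does. \qed
\end{definition}

Each of the two relations tests functions on the members given by the other. We
shall use only types on which they agree.

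\begin{definition}[settled terms and good terms]\label{df:good}
A term $D$ is \emph{settled} in $\Delta$ if $N\in D$ and $N\in'D$ are equivalent,
for all $N$, in every extension of $\Delta$. Being \emph{good} is the largest
predicate with this property: if $A$ is good in $\Delta$ and takes $D$ in an
extension $\Delta'$, then in $\Delta'$ the term $D$ is settled and good, and
$A\,N$ is good for every $N\in D$. \qed
\end{definition}

The results on membership are in Section~\ref{p:mem}.

\subsection{Shapes in $\LD$}\label{d:shape}

We recall $\LD$ from \cite{Gui14}, with named variables. In this subsection and in
Section~\ref{p:eta}, $T,U,V,W$ denote its terms and $L$ its environments. The
sorts are $\star k$ for $k\in\mathbb N$. There are two more constructors: the
abbreviation $\delta x{=}V.T$ and the annotation $\cast W.T$ of $T$ with the type
$W$. Environments may contain definitions $x{=}V$. A \emph{closure} is a term with
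an environment. It is a \emph{core} closure if it uses none of these additions.
The \emph{unfolding} $uT$ expands all definitions and abbreviations, and deletes
the annotations $\cast W$.

\begin{definition}[static type and validity in $\LD$]\label{df:ld}
Given the sort hierarchy parameter $h$, put
\begin{gather*}
\typ(\star k)=\star h(k),\qquad
\typ x=W\text{ if }x{:}W,\qquad
\typ x=\typ V\text{ if }x{=}V,\\
\typ([x{:}W]T)=[x{:}W]\typ T,\qquad
\typ(T\,V)=(\typ T)\,V,\\
\typ(\delta x{=}V.T)=\delta x{=}V.\typ T,\qquad
\typ(\cast W.T)=\typ T.
\end{gather*}
A sort is valid. A variable is valid if the term in its entry is. A compound term
is valid if its parts are, with two provisos: $\cast W.T$ requires
$\typ T\equiv W$, and $T\,V$ requires
\[ \typ^nT\equiv[y{:}W]U\quad\text{and}\quad\typ V\equiv W \]
for some $W$ and $U$. Validity is \emph{extended} if any $n\ge0$ is allowed, and
\emph{restricted} if $n=1$. \qed
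\end{definition}

The stratified validity of \cite{Gui14} also bounds the iterations of $\typ$ by
degrees, so it implies extended validity. Conversely, a given derivation meets
these bounds when the finitely many sorts in it receive large enough degrees.

Entries to which a term does not hereditarily refer play no role. We leave them
unchanged and ignore them. Induction \emph{on closures} passes from a term to its
parts, and from a variable to its entry.

An $\eta$-expansion needs annotations for its new binders. We keep them in shapes,
which are the arities of \cite{Gui14} decorated with terms. This avoids the
recursion on normal types by which $\eta$-long forms are defined in \cite{DHW}.

\begin{definition}[shapes]\label{df:shape}
Shapes are given by $\alpha,\gamma,\sigma::=o\mid(y{:}W{:}\alpha)\gamma$, where
$y$ is bound in $\gamma$. Substitution, unfolding and conversion act on them
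componentwise. Put
\[
\eta_o(T)=T,\qquad
\eta_{(y:W:\alpha)\gamma}(T)=[y{:}W]\,\eta_\gamma(T\,\eta_\alpha(y)).
\]
The term $T$ is \emph{$\sigma$-long} if $\eta_\sigma(T)\equiv T$. The shape $o$ is
stable and sound. The shape $(y{:}W{:}\alpha)\gamma$ is
\begin{itemize}
\item \emph{stable} if $\alpha$ and $\gamma$ are stable and
$\gamma[y:=\eta_\alpha(y)]\equiv\gamma$;
\item \emph{sound} in $L$ if $\alpha$ is sound in $L$, $\gamma$ is sound in
$L,y{:}W$, and $W$ is $\alpha$-long and restricted-valid in $L$. \qed
\end{itemize}
\end{definition}

\begin{definition}[expansion]\label{df:exp}
Figure~\ref{f:exp} defines the expansion $T^\circ$ and the shape $\sh T$ by
recursion on closures. A term is \emph{shaped} if they are defined. They are read
in the environment $L^\circ$ obtained by expanding the entries of $L$. \qed
\end{definition}

\begin{figure}[ht]
\[
\begin{array}{llll}
\text{term}&\text{expansion}&\text{shape}&\text{condition}\\\hline
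\star k&\star k&o\\
x&\eta_{\sh W}(x)&\sh W&x{:}W\\
x&x&\sh V&x{=}V\\
{}[x{:}W]T&[x{:}W^\circ]T^\circ&(x{:}W^\circ{:}\sh W)\sh T\\
T\,V&T^\circ\,V^\circ&\gamma[y:=V^\circ]&
\sh T=(y{:}W{:}\alpha)\gamma,\ \alpha\equiv\sh V\\
\delta x{=}V.T&\delta x{=}V^\circ.T^\circ&(\sh T)[x:=V^\circ]\\
\cast W.T&\cast W^\circ.T^\circ&\sh T
\end{array}
\]
\caption{Expansion and shape}\label{f:exp}
\end{figure}

Thus $T^\circ$ arises from $T$ by $\eta$-expanding occurrences of declared
variables. The results on expansion are in Section~\ref{p:eta}.

\section{Propositions on $\LS$}\label{s:props}

After the structural properties (Section~\ref{p:str}) we prove preservation
(Section~\ref{p:lab}), conservativity (Sections~\ref{p:elab} and~\ref{p:mem}), and
the conjecture on $\LD$ (Section~\ref{p:eta}). These three proofs are independent
of each other.

\subsection{Results on Validity}\label{p:str}

\begin{theorem}[structural properties]\label{t:str}
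Clauses 1--5 hold both in $\LS$ and in the labelled calculus.
\begin{enumerate}
\item \emph{(confluence)} Reduction is confluent.
\item \emph{(weakening, substitution, conversion of declarations)} Derivability is
preserved by inserting valid declarations, by substituting $N:A$ for a variable
$x{:}A$, and by replacing a declared type with a valid convertible one.
\item \emph{(correctness of types)} If $M:A$ then $A$ is valid.
\item \emph{(generation for application)} $M\,N$ is valid iff $N:D$ and $M$
accepts $D$ for some $D$. In the labelled calculus, $D$ is the label.
\item \emph{(generation for abstraction)} If $[x{:}A]M$ is valid then so are $A$
and $M$. If $[x{:}A]M:F$ then either $F\equiv[x{:}A]B$ with $M:B$, or $F$ converts
to a sort. In the labelled calculus the second alternative is that $F$ is rigid.
\item \emph{(inclusion of $\lS$)} If $\Delta\vdash_SP:T$ then
$|\Delta|\vdash|P|:|T|$.
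\item \emph{(inclusion of $\LD$)} Let $\mathcal A$ contain all pairs
$(\star k,\star h(k))$. A core closure whose term and entries are stratified-valid
in $\LD$ is valid in $\LS$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clause 1 is standard for $\LS$. For labelled terms, induction shows that $\to$ and
$\equiv$ are closed under substitution. So the condition $A\equiv D$ of a redex
survives substitution, and it clearly survives reduction in $A$ and $D$. Define
parallel reduction with this condition, and let the complete development of $M$
contract exactly the redexes of $M$ that satisfy it. The usual induction shows that
every parallel reduct of $M$ reduces in parallel to this development.

Clauses 2--5 are proved by induction on derivations, and the ``if'' part of
Clause~4 on the number of steps. The one case to notice is \rn{incl} in Clause~5.
If $\Theta$ is empty, the new type is a sort. Otherwise the first premise has the
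type $[x{:}A'][\Theta'][y{:}C]s_2$, which is not rigid. By induction it converts
to $[x{:}A]B$ with $M:B$. Then $A'\equiv A$ by confluence. Clause~2, \rn{conv} and
\rn{incl} give $M:[\Theta']s_3$ in $\Gamma,x{:}A$, as required.

For Clause 6, the product rule of $\lS$ is \rn{abs} followed by \rn{incl}. The
usual application rule
\begin{equation}\label{e:app}
\frac{\Gamma\vdash M:[x{:}A]B\qquad\Gamma\vdash N:A}{\Gamma\vdash M\,N:B[x:=N]}
\end{equation}
follows from \rn{appl} for $([x{:}A]B)\,N$, then \rn{pure}, and \rn{conv} with
Clause~2. The other rules are immediate.

Clause 7 is not used later. By \cite[Sections 3.7 and 3.8]{Gui14}, the steps to a
subterm, and from a term of positive degree to its static type, preserve
stratified validity and are together well founded. Along this relation we show
that, in an environment valid in $\LS$, a stratified-valid $M$ is valid, and
$M:\typ M$ if its degree is positive. For $M\,N$, the induction hypothesis gives
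$N:\typ N$ and $M:\typ M:\dots:\typ^nM$, so Clause~4 applies. At positive degree
it also gives the validity of $(\typ M)\,N$, so \rn{pure} applies. The other cases
are immediate, and the entries are treated one after the other.
\end{proof}

\subsection{Results on Labelled Applications}\label{p:lab}

Let $\pre M$ be defined like $\typ M$, keeping labels, but with $\pre s=s$. Write
$F\preceq G$ if $F\equiv G$, or if $F\equiv[\Theta][\Theta']s$ and
$G\equiv[\Theta]s'$ for some possibly empty $\Theta$ and $\Theta'$. This is a
preorder by confluence.

\begin{theorem}[labelled calculus]\label{t:lab}\hfil
\begin{enumerate}
\item \emph{(preservation)} If $M\to M'$, then $M\ok$ implies $M'\ok$, and $M:A$
implies $M':A$.
\item \emph{(rigid terms)} A rigid term accepts nothing. No absurd term is valid,
so \rn{void} occurs in no derivation.
\item \emph{(domain of an abstraction)} If $M\equiv[x{:}A]B$ and $M$ accepts $D$,
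then $A\equiv D$.
\item \emph{(least type)} If $M:F$ then $\pre M\preceq F$.
\item \emph{(uniqueness of domains)} If $M\equiv M'$, $M$ accepts $D$, and $M'$
accepts $D'$, then $D\equiv D'$.
\item \emph{(irrelevance of labels)} If $M$ is valid, every step from $M^-$ lifts
to a step from $M$. If $M$ and $M'$ are valid and $M^-\equiv M'^-$, then
$M\equiv M'$.
\item \emph{(existence of labels)} The judgments derivable in $\LS$ are exactly
those obtained from derivable labelled judgments by deleting the labels.
\end{enumerate}
\end{theorem}

\begin{proof}
Clause 1 is proved by induction on the derivation. For \rn{typed}, \rn{conv},
\rn{incl} and \rn{void}, use the induction hypothesis on the first premise. A step
inside an abstraction or an application is handled by the induction hypothesis on
the premise containing it. In \rn{pure}, this is the second premise for a step in
$D$ or $N$. Conversion of declarations and \rn{conv} then restore the required
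types.

There remains a step at the root of $([x{:}A]M)\cdot_DN$, with $A\equiv D$.
Generation gives $N:D$, hence $N:A$, so $M[x:=N]$ is valid. This settles
\rn{appl}. In \rn{pure} we have $[x{:}A]M:F$, and $F\cdot_DN$ is valid. If
$F\equiv[x{:}A]B$ with $M:B$, then $M[x:=N]$ has the type
$B[x:=N]\equiv F\cdot_DN$. Otherwise $F$ is rigid, so $F\cdot_DN$ is absurd and
\rn{void} applies.

By Clause 1, a reduct of $M$ accepts what $M$ accepts, in the same number of
steps. Clauses 2, 3 and 5 are proved by induction on this number.

For Clause 2, every type of a sort applied to arguments is rigid, by induction on
its derivation. Rule \rn{incl} cannot be the last rule, because a rigid term does
not convert to an abstraction. For the same reason a rigid term accepts nothing in
zero steps. If it accepts $D$ in $n+1$ steps, reduce it to a sort applied to
arguments. Then $F_1$ is rigid and accepts $D$ in $n$ steps, which is impossible.
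Finally, a valid absurd term would reduce to a valid application with a rigid
function part, against Theorem~\ref{t:str}(4).

Clause 3 for zero steps is confluence. Otherwise, reduce $M$ to an abstraction.
Its type $F_1$ is not rigid, by Clause~2. So $F_1$ converts to an abstraction over
$A$, and the induction hypothesis applies.

Clause 4 is proved by induction on the derivation, and only \rn{pure} needs
comment. If $\pre M\equiv F$ there is nothing to do. Otherwise
$\pre M\equiv[\Theta][\Theta']s$ and $F\equiv[\Theta]s'$. Since $F$ accepts $D$,
Clauses~2 and~3 show that $\Theta$ starts with some $x{:}A$ where $A\equiv D$.
Contracting on both sides gives $(\pre M)\cdot_DN\preceq F\cdot_DN$.

For Clause 5, pass to a common reduct, so that $M=M'$. If one of the two chains
has zero steps, use Clause~3. Otherwise they continue with types $F_1$ and $F_1'$
of $M$. If these are convertible, use the induction hypothesis. If not, Clause~4
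gives $\pre M\equiv[\Theta]s$, and each of $F_1,F_1'$ converts to a sort
abstracted over a prefix of $\Theta$. Neither prefix is empty, by Clause~2. By
Clause~3, both $D$ and $D'$ convert to the first type declared in $\Theta$.

For Clause 6, a redex of $M^-$ comes from a subterm of $M$, which is valid by
generation. It satisfies the side condition by Clause~3. So we may lift the
reductions to a common reduct, and assume $M^-=M'^-$. Now use induction on this
term. At an abstraction, convert the declaration. At an application, the function
parts and the arguments are convertible by induction, and then the labels are
convertible by Clause~5.

For Clause 7, deleting labels preserves derivability by Clause~2. Conversely, we
show by induction that a derivation in $\Gamma$ can be labelled over \emph{every}
valid labelling of $\Gamma$. Such a labelling is then built declaration by
declaration. When two premises give different labellings of one term, these are
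valid, hence convertible by Clause~6, and \rn{conv} reconciles them. In \rn{appl},
the unlabelled $M$ reduces to an abstraction whose domain converts to $D$. We lift
this reduction, and compare the domain with the labelled $D$ by Clause~6. In
\rn{incl}, we label the first premise, and then the second over the labelling of
$\Theta$ so obtained.
\end{proof}

\begin{theorem}[preservation in $\LS$]\label{t:pres}
The following hold for every specification $S$.
\begin{enumerate}
\item \emph{(arguments of redexes)} If $\Gamma\vdash([x{:}A]M)\,N\ok$ then
$\Gamma\vdash N:A$.
\item \emph{(preservation theorem)} If $M\red M'$, then $\Gamma\vdash M\ok$
implies $\Gamma\vdash M'\ok$, and $\Gamma\vdash M:A$ implies $\Gamma\vdash M':A$.
\item \emph{(uniqueness of types up to inclusion)} If $\Gamma\vdash M:F$ and
$\Gamma\vdash M:G$, then $F\preceq G$ or $G\preceq F$.
\end{enumerate}
\end{theorem}

\begin{proof}
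Label the premises over one labelling of $\Gamma$. Clauses 1 and 2 follow from
Theorem~\ref{t:lab}(3) and Theorem~\ref{t:lab}(1,6) respectively. In Clause~3, the
two labellings of $M$ have a common reduct, which has both types. By
Theorem~\ref{t:lab}(4) these have a common lower bound for $\preceq$, and two
prefixes of one list are comparable.
\end{proof}

\subsection{Results on Coercion and Elaboration}\label{p:elab}

In this subsection, typing refers to $\lT$.

\begin{theorem}[coercion]\label{t:co}\hfil
\begin{enumerate}
\item \emph{(order)} The relation $\co$ is a preorder, preserved by weakening and
by typed substitution. Two coercions of one term are comparable.
\item \emph{(equal types)} Comparable terms whose types are related by $\simeq$
are convertible. In particular, comparable types are convertible.
\item \emph{(abstraction)} If $P\co Q$ in $\Delta,x{:}E$, then
$\lambda x{:}E.P\co\lambda x{:}E.Q$.
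\item \emph{(application)} If $P\co Q$ and $Q$ has a product type with domain $E$,
then so has $P$, and $P\,R\co Q\,R$ for every $R:E$.
\item \emph{(product)} If $P\co Q$ and $P$ has a product type with domain $E$,
then either so has $Q$, or $Q\equiv\Pi x{:}E.((P\,x)\cut0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The operation $\cut k$ commutes with substitution. Its definition gives the
following conversions, whenever their left-hand sides are defined:
\begin{gather*}
(P\cut k)\cut j\equiv P\cut j,\qquad
(\lambda x{:}E.P)\cut(k+1)\equiv\lambda x{:}E.(P\cut k),\\
(P\cut(k+1))\,R\equiv(P\,R)\cut k.
\end{gather*}
They yield Clauses 1, 3 and 4 respectively. In Clause~4, notice that $P\cut0$ has
no product type. In Clause~2, if $Q\equiv P\cut k$, then $Q$ has arity $k$. So has
$P$, and thus $P\cut k=P$. Finally, if $P$ has arity $m+1$ and first domain $E$,
then
\begin{equation}\label{e:cut}
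P\cut0\equiv\Pi x{:}E.((P\,x)\cut0),\qquad
P\cut(k+1)\equiv\lambda x{:}E.((P\,x)\cut k)\quad(k<m),
\end{equation}
and Clause 5 follows.
\end{proof}

\begin{theorem}[elaboration]\label{t:el}\hfil
\begin{enumerate}
\item \emph{(erasure)} If $P$ is typable then $|P|\rhd_0P$.
\item \emph{(substitution)} If $\Delta,x{:}E,\Xi\vdash M\rhd_0P$ and
$\Delta\vdash N\rhd_0Q$ with $Q:E$, then
$\Delta,\Xi[x:=Q]\vdash M[x:=N]\rhd_0P[x:=Q]$.
\item \emph{(invariance)} If $M\rhd_0P$ and $M\to M'$, then $M'\rhd_0P$. Hence
$M\rhd P$ depends only on the conversion class of $M$.
\item \emph{(coherence)} If $M\rhd P$ and $M\rhd Q$, then $P$ and $Q$ are
comparable.
\item \emph{(strengthening)} If $\Delta,\Xi\vdash M\rhd P$ and the free variables
of $M$ are in $\Delta$, then $\Delta\vdash M\rhd P'$ for some reduct $P'$ of $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both $\rhd_0$ and $\rhd$ are closed under weakening and conversion of
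declarations, and $\rhd$ is closed under the rules of Definition~\ref{df:elab}.
Since $\co$ is a preorder, a derivation of $M\rhd_0P$ may be taken to end with the
rule for the outer constructor of $M$, followed by one coercion.

Clause 1 is proved by induction on $P$. Clauses 2 and 3 are proved by induction on
the derivation. The main case of Clause~3 is $([x{:}A]B)\,N\rhd_0P\,Q$, where
$N\rhd_0Q$, $B\rhd_0P_0$ and $\lambda x{:}E.P_0\co P$. By Theorem~\ref{t:co}(4) we
have $Q:E$ and $(\lambda x{:}E.P_0)\,Q\co P\,Q$. Clause~2 gives
$B[x:=N]\rhd_0P_0[x:=Q]$, and a coercion concludes.

For Clause 4, Clause 3 and confluence let us assume $M\rhd_0P$ and $M\rhd_0Q$. We
use induction on $M$. By Theorem~\ref{t:co}(1) it suffices to compare the two
terms before their final coercions. For an atom they are equal. For an
abstraction, the two domains are comparable types, hence convertible. The two
bodies are then comparable, and Theorem~\ref{t:co}(3) applies. For an application
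we have $P_1\,R_1$ and $P_2\,R_2$, say with $P_1\co P_2$. By
Theorem~\ref{t:co}(4), $P_1$ and $P_2$ have the same domain. So the comparable
terms $R_1$ and $R_2$ have a common type, and are convertible. Hence
$P_1\,R_1\equiv P_1\,R_2\co P_2\,R_2$.

For Clause 5 it suffices to remove a last declaration $x{:}E$. By Girard's
paradox, $\lT$ has a term $R:E$ in the preceding context. Clauses~1 and~2 give
$M\rhd P[x:=R]$ in that context, and $P[x:=R]$ is comparable with $P$ by Clause~4.
If $P$ has an arity, then $P[x:=R]$ has the same arity, so the two are
convertible. If $P$ has none, every term comparable with it converts to it. Take
for $P'$ a common reduct.
\end{proof}

\subsection{Results on Membership}\label{p:mem}

\begin{theorem}[codes and domains]\label{t:dom}
Let $\Delta$ be a world.
\begin{enumerate}
\item \emph{(codes)} The codes of a term are convertible and have the same
inhabitants in $\lS$. The relation $\approx$ is an equivalence. A term of $\Delta$
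is small in an extension of $\Delta$ iff it is small in $\Delta$.
\item \emph{(application)} Let $M$ be represented by $P$ and take $D$. Then $D$
has a code $E$ such that, for some $T$,
\[ \text{(a)}\quad\Delta\vdash_SP:\Pi x{:}E.T\qquad\text{or}\qquad
\text{(b)}\quad P\red\Pi x{:}E.T. \]
In any extension, if $N\rhd Q$ and $Q:E$ in $\lS$, then $M\,N$ is represented by
$P\,Q$ in case (a), and has the code $T[x:=Q]$ in case (b).
\item \emph{(small abstractions)} If $[x{:}A]B$ is small, it has a code
$\Pi x{:}E.T$, where $E$ is a code of $A$, and $T$ is a code of $B$ in the world
$\Delta,x{:}E$.
\item \emph{(uniqueness of domains)} The terms taken by $M$, if any, form one
class of $\approx$.
\item \emph{(abstraction)} Let $M$ take a term with code $E$, and let
$M\,y\rhd Q$ in the world $\Delta,y{:}E$. If $Q$ is a type then
$M\rhd\Pi y{:}E.Q$. If $Q$ starts with $\lambda$ or $\Pi$ then
$M\rhd\lambda y{:}E.Q$.
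\end{enumerate}
\end{theorem}

\begin{proof}
In Clause 1, two codes are convertible by coherence and Theorem~\ref{t:co}(2), and
every type of $\lS$ convertible to a code is a code. If two convertible types are
distinct, both are typed by sorts, by subject reduction; so the conversion rule
applies. If $A$ has a code $T$ in an extension, then $A\rhd T'$ in $\Delta$ for a
reduct $T'$ of $T$, by Theorem~\ref{t:el}(5). This $T'$ is a type of $\lS$ in
$\Delta$ by subject reduction and strengthening.

For Clause 2, we first observe that (t1) implies (t2) for a represented term.
Indeed, if $M\red[x{:}A]B$ and $M\rhd P$, then the rule for abstraction gives
$M\rhd\lambda x{:}E_0.P_1$ with $A\rhd E_0$, and $A\approx D$ implies $D\rhd E_0$.
So let $M\rhd P_0$, where $P_0$ has a product type with domain $E_0$, and
$D\rhd E_0$. The terms $P$ and $P_0$ are comparable. By Theorem~\ref{t:co}(4,5),
either $P$ has a product type with domain $E_0$ in $\lT$, or
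$P\equiv\Pi x{:}E_0.((P_0\,x)\cut0)$. In the first case, the type of $P$ in $\lS$
reduces to a product by weak uniqueness, and we get (a). In the second we get (b),
with $P_0\,x\co T$. In both cases $E\equiv E_0$, and $E$ is typed by a sort in
$\lS$. Finally $M\,N\rhd P\,Q$ in case (a), and $M\,N\rhd P_0\,Q\co T[x:=Q]$ in
case (b).

A type has no product type, so (b) holds whenever $P$ is a code. Clause~3 follows
by taking $N=x$.

In Clause 4, if $M$ is represented by $P$, then $P$ determines the $E$ of Clause~2
up to conversion. If $M$ is not represented, only (t1) applies, and we use
confluence. In both cases the terms taken are closed under $\approx$.

For Clause 5, we first find $P$ with $\Delta\vdash M\rhd P$ and $P\,y\co Q$. If
$M\red[y{:}A]B$, then $A\rhd E$ by Clause~4 and $B\rhd Q$, so we take
$P=\lambda y{:}E.Q$. Otherwise every reduct of $M\,y$ has the form $M'\,y$ with
$M\red M'$. So in $\Delta,y{:}E$ there are $P$ and $R$ with $M\rhd P$, $y\co R$
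and $P\,R\co Q$. Now (t2) holds, and $P$ is comparable with its $P_0$. Hence $P$
has domain $E$, so $R:E$ and $R\equiv y$. By Theorem~\ref{t:el}(5) we may take $P$
in $\Delta$.

If $P\,y$ has arity $m$, then $P$ has arity $m+1$. If $Q$ is a type, then
$Q\equiv(P\,y)\cut0$, and \eqref{e:cut} gives $P\co\Pi y{:}E.Q$. If
$Q\equiv(P\,y)\cut k$ with $k<m$, then \eqref{e:cut} gives $P\co\lambda y{:}E.Q$.
In the remaining case $Q\equiv P\,y$ and $Q$ starts with a binder. By confluence
$P$ must reduce to a $\lambda$-abstraction, and so $P\equiv\lambda y{:}E.Q$.
\end{proof}

By Theorem~\ref{t:dom}(1) and induction on (m1) and (m2), the relations $M\in A$
and $M\in'A$ persist in extensions. They are invariant under $\equiv$ in $M$ and
under $\approx$ in $A$. For small $A$ both are given by (m1), with any code, so
small terms are settled. Goodness also persists in extensions and is invariant
under $\equiv$.

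We say that $\bar N=N_1,\dots,N_n$ \emph{fits} $y_1{:}C_1,\dots,y_n{:}C_n$ if
$N_i\in C_i[\bar y:=\bar N]$ for every $i$.

\begin{theorem}[membership]\label{t:mem}\hfil
\begin{enumerate}
\item \emph{(represented terms)} Every represented term is good.
\item \emph{(agreement)} Every good term is settled.
\item \emph{(criterion for goodness)} If $M$ takes a good $D$, and $M\,N$ is good
whenever $N\in D$ in an extension, then $M$ is good.
\item \emph{(members as types)} If $A$ is good and $M\in A$, then $M$ is good.
\item \emph{(application)} If $F$ is good and takes $D$, and $M\in F$, then $M$
takes $D$, and $M\,N\in F\,N$ for every $N\in D$.
\item \emph{(abstraction)} Let $A$ be good. If $M[x:=N]\in B[x:=N]$ whenever
$N\in A$ in an extension, then $[x{:}A]M\in[x{:}A]B$.
\item \emph{(inclusion)} Let $(s_1,s_2,s_3)$ be a rule, let
$F=[\Theta][x{:}A]s_2$ be good, and let $M\in F$. Suppose that
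$A[\bar y:=\bar N]\in s_1$ whenever $\bar N$ fits $\Theta$ in an extension. Then
$G=[\Theta]s_3$ is good and $M\in G$.
\end{enumerate}
\end{theorem}

\begin{proof}
For Clause 1, Theorem~\ref{t:dom}(2) shows that being represented has the closure
property of Definition~\ref{df:good}. In particular, goodness is invariant under
$\approx$.

For Clause 2, we show by induction on the derivation of $M\in A$ that $M\in'A$ if
$A$ is good. Case (m1) is clear. In case (m2), the term $A$ takes $D$, so $D$ is
settled. Let $N\in D$ in an extension. Then $N\in'D$, so $M\,N\in A\,N$ is a
premise, and $A\,N$ is good. By induction $M\,N\in'A\,N$. Hence $M\in'A$. The
converse is symmetric. From now on, (m2) can be read with $\in$ alone whenever $D$
is good.

Clause 3 follows from Clause 2 and Theorem~\ref{t:dom}(4). Clause~4 is proved by
induction on $M\in A$, with Clause~1 for (m1) and Clause~3 for (m2).

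In Clause 5, if $F$ is not small, use (m2) and Theorem~\ref{t:dom}(4). Otherwise,
by Theorem~\ref{t:dom}(2), $F$ has a code $\Pi x{:}E.T$, where $E$ is a code of
$D$. So $M\rhd P$ with $P:\Pi x{:}E.T$ in $\lS$, and $M$ takes $D$ by (t2). If
$N\in D$, then $N\rhd Q$ with $Q:E$ in $\lS$. Hence $M\,N\rhd P\,Q$, and the type
$T[x:=Q]$ of $P\,Q$ is a code of $F\,N$.

In Clause 6, if $[x{:}A]B$ is not small, use (m2). Otherwise take the code
$\Pi x{:}E.T$ of Theorem~\ref{t:dom}(3). In $\Delta,x{:}E$ we have $x\in A$, hence
$M\in B$. So $M\rhd P$ with $P:T$ in $\lS$, and $\lambda x{:}E.P$ satisfies (m1).

Clause 7 is proved by induction on the length of $\Theta$, with this addition: if
$G$ is small, then the $P$ of (m1) can be chosen to start with $\lambda$ or $\Pi$.

Let $\Theta$ be empty. Then $G$ is good by Clause~1. Since $A\in s_1$, the term
$A$ has a code $E$ with $\Delta\vdash_SE:s_1$. By Clause~5, $M$ takes $A$, and
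$M\,x\in s_2$ in $\Delta,x{:}E$. So $M\,x\rhd Q$ with $Q:s_2$ in $\lS$.
Theorem~\ref{t:dom}(5) gives $M\rhd\Pi x{:}E.Q$, and this product has type $s_3$
in $\lS$.

Let $\Theta$ start with $y{:}C$. Then $C$ is good, and $M$ takes $C$ by Clause~5.
For $N\in C$ in an extension, $F\,N$ is good and $M\,N\in F\,N$. By induction,
$G\,N$ is good and $M\,N\in G\,N$. So $G$ is good by Clause~3. If $G$ is not
small, (m2) concludes. Otherwise take its code $\Pi y{:}E.T$, and put $N=y$ in
$\Delta,y{:}E$. We obtain $M\,y\rhd Q$, where $Q:T$ in $\lS$ and $Q$ starts with a
binder. Theorem~\ref{t:dom}(5) gives $M\rhd\lambda y{:}E.Q$, and this term has
type $\Pi y{:}E.T$ in $\lS$.
\end{proof}

A substitution $\rho$ is \emph{admissible} for $\Gamma$ in a world if $A\rho$ is
good and $x\rho\in A\rho$ for every $x{:}A$ in $\Gamma$.

For the last clause below we need two more notions. The specification $S$ is
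\emph{complete} if every sort is typed by an axiom and every pair of sorts begins
a rule. An example is the Calculus of Constructions with an infinite hierarchy of
sorts. A derivation is \emph{regular} if each premise $A\ok$ of \rn{env} and
\rn{abs} is obtained by \rn{typed} from some $A:s$.

\begin{theorem}[conservativity]\label{t:cons}
Let $S$ be any specification.
\begin{enumerate}
\item \emph{(soundness of membership)} Let $\rho$ be admissible for $\Gamma$. If
$\Gamma\vdash M\ok$ then $M\rho$ is good. If $\Gamma\vdash M:A$ then $A\rho$ is
good and $M\rho\in A\rho$.
\item \emph{(conservativity theorem)} Let $T$ be a type of $\lS$ in a legal
context $\Delta$. If $|\Delta|\vdash M:|T|$ in $\LS$, then $\Delta\vdash_SP:T$ for
some $P$ with $M\rhd P$, and this $P$ is unique up to conversion. Hence $T$ is
inhabited in $\lS$ iff $|T|$ is inhabited in $\LS$.
\item \emph{(reflection of conversion)} If $\Delta\vdash_SP:T$,
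$\Delta\vdash_SQ:T$ and $|P|\equiv|Q|$, then $P\equiv Q$.
\item \emph{(translation by $\eta$-expansion alone)} Let $S$ be complete, and let
$\Gamma\vdash M:A$ have a regular derivation. Then $\Delta\vdash_SP:T$ for some
$\Delta,P,T$ such that $|\Delta|$ and $|P|$ $\eta$-reduce to $\Gamma$ and $M$, and
$T$ is a code of $A$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clause 1 is proved by induction on the derivation, for all worlds and all $\rho$,
with this addition: if the subject is an application $M\,N$, then $M\rho$ takes
some $D$ with $N\rho\in D$. Numbers in parentheses refer to Theorem~\ref{t:mem}.

Rules \rn{sort} and \rn{axiom} follow from (1) and (m1). Rule \rn{var} is
admissibility, \rn{conv} is invariance, and \rn{typed} is (4). For \rn{bind} and
\rn{abs}, extend $\rho$ by any $N\in A\rho$ in an extension of the world, and use
(3) and (6). In \rn{appl}, the good term $M\rho$ takes $D\rho$ by (t1), and
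$N\rho\in D\rho$. In \rn{pure}, the second premise shows that $(F\,N)\rho$ is
good, and that $F\rho$ takes some $D$ with $N\rho\in D$; so (5) applies. In
\rn{incl}, let $F$ be the type in the first premise, and let $\bar N$ fit
$\Theta\rho$. Each $(F\rho)\,N_1\cdots N_{i-1}$ is good, so the instance of the
$i$-th type in $\Theta$, which it takes, is good. Thus $\rho$ extended by $\bar N$
is admissible for $\Gamma,\Theta$, and the second premise yields the hypothesis of
(7). Rules \rn{typed}, \rn{conv} and \rn{incl} inherit the addition from their
first premise.

For Clause 2, every type $E$ of $\lS$ is a code of $|E|$, by
Theorem~\ref{t:el}(1). So the identity is admissible for $|\Delta|$ in the world
$\Delta$. Clause~1 gives $M\in|T|$, which is (m1) with the code $T$. Uniqueness
follows from coherence and Theorem~\ref{t:co}(2). The converse on inhabitation is
Theorem~\ref{t:str}(6). Clause~3 follows from uniqueness, since $|P|\rhd P$ and
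$|P|\rhd Q$.

For Clause 4, say that a world \emph{codes} $\Gamma$ if it declares the same
variables, with codes of their types. Call $P$ a \emph{translation} of $M$ if
$M\rhd P$ and $|P|$ $\eta$-reduces to $M$. We prove two statements by induction on
a regular derivation, in every world that codes its environment.
\begin{itemize}
\item If the conclusion is $M:A$, then $M$ has a translation typed in $\lS$ by a
code of $A$.
\item If the subject is $M\,N$, then $M$ takes some $D$, and $N$ has a translation
typed in $\lS$ by a code of $D$.
\end{itemize}
In \rn{abs}, regularity gives a translation $E:s$ of the domain. The second
premise gives $P:T$ in the world extended by $x{:}E$. By completeness
$\Pi x{:}E.T$ has a sort, and we take $\lambda x{:}E.P$. Rule \rn{pure} is treated
as the small case of Theorem~\ref{t:mem}(5). In \rn{incl}, the first premise and
Theorem~\ref{t:dom}(3) give a translation $P:\Pi\Xi.\Pi x{:}E.s_2$, where
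$\Delta,\Xi$ codes $\Gamma,\Theta$ and $E$ is a code of $A$. The second premise
gives a code $E':s_1$ of $A$, so $E'\equiv E$. With $\bar y$ the variables of
$\Xi$, the term
\[ \lambda\Xi.\,\Pi x{:}E'.\,P\,\bar y\,x \]
is a coercion of $P$ and a translation of $M$. By completeness it has the type
$\Pi\Xi.s_3$, which is a code of $[\Theta]s_3$. The other rules are immediate.
Finally, we build $\Delta$ by translating the declarations of $\Gamma$ in order.
\end{proof}

Theorem~\ref{t:cons}(2) is the main result of this article. In particular, the
three features of the Introduction cannot inhabit a type that is empty in $\lS$.
Clause~4 gives the logical meaning of the formal $\eta$-expansions: each one
records a use of type inclusion, and turns a family into its product.

\subsection{Results on $\eta$-Expansion}\label{p:eta}

The operator $\eta_\sigma$ respects conversion, commutes with substitution and
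unfolding, and satisfies $\typ(\eta_\sigma(T))=\eta_\sigma(\typ T)$. Stability is
preserved by substitution. All this is clear by induction on $\sigma$.

\begin{theorem}[shapes]\label{t:sh}
In Clauses 3--5, the closures are core closures and $T$ is shaped.
\begin{enumerate}
\item \emph{(unfolding)} Two terms of $\LD$ convert iff their unfoldings do, and
$u(\typ T)=\typ(uT)$. If $T$ is shaped then so is $uT$, with
$(uT)^\circ=u(T^\circ)$ and $\sh(uT)=u(\sh T)$.
\item \emph{(long terms)} If $\sigma$ is stable then $\eta_\sigma(T)$ is
$\sigma$-long. If $T$ is $(y{:}W{:}\alpha)\gamma$-long and $V$ is $\alpha$-long,
then $T\,V$ is $\gamma[y:=V]$-long.
\item \emph{(expansions are long)} The shape $\sh T$ is stable, and $T^\circ$ is
$(\sh T)$-long.
\item \emph{(reduction)} If $T\to U$, then $U$ is shaped, $U^\circ\equiv T^\circ$
and $\sh U\equiv\sh T$.
\item \emph{(static type)} The term $\typ T$ is shaped,
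$(\typ T)^\circ\equiv\typ(T^\circ)$ and $\sh(\typ T)\equiv\sh T$.
\item \emph{(substitution)} Restricted validity and soundness are preserved when a
defined variable is replaced by its definiens, and when a variable $y{:}W$ is
replaced by a restricted-valid $V$ with $\typ V\equiv W$.
\item \emph{(validity of expansions)} If $\sigma$ is stable and sound, $T$ is
restricted-valid and $\typ T$ is $\sigma$-long, then $\eta_\sigma(T)$ is
restricted-valid.
\end{enumerate}
\end{theorem}

\begin{proof}
In Clause 1, each step of $\LD$ unfolds to zero or more $\beta$-steps. Conversely,
$T$ reduces to $uT$ in $\LD$, and $\LD$ simulates every $\beta$-step. The rest is
proved by induction on closures.

The second part of Clause 2 is the computation
\[
T\,V\equiv\eta_{(y:W:\alpha)\gamma}(T)\,V
\equiv\eta_{\gamma[y:=V]}(T\,\eta_\alpha(V))\equiv\eta_{\gamma[y:=V]}(T\,V).
\]
The first part is proved by induction on $\sigma=(y{:}W{:}\alpha)\gamma$. With
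$Y=\eta_\alpha(y)$, stability and the induction hypothesis give
\[
\eta_\sigma(\eta_\sigma(T))
\equiv[y{:}W]\,\eta_\gamma\bigl(\eta_{\gamma[y:=Y]}(T\,\eta_\alpha(Y))\bigr)
\equiv[y{:}W]\,\eta_\gamma(\eta_\gamma(T\,Y))\equiv\eta_\sigma(T).
\]

Clause 3 is proved by induction on closures, with this addition: for every
declared $x$, the substitution $[x:=x^\circ]$ fixes $T^\circ$ and $\sh T$ up to
conversion. For a variable, use Clause~2 and the induction hypothesis on its
entry. In particular, if $x{:}W$ then
$x^\circ[x:=x^\circ]=\eta_{\sh W}(x^\circ)\equiv x^\circ$. For $T=[x{:}W]U$, the
addition for $U$ gives the stability of $\sh T$, and also
\[
\eta_{\sh T}(T^\circ)\equiv[x{:}W^\circ]\,\eta_{\sh U}(U^\circ[x:=x^\circ])\equiv T^\circ.
\]
For an application, use the second part of Clause~2. The addition passes through
both constructors.

For Clause 4, let $U$ be shaped in an environment declaring $x{:}W$. Let $V$ be
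shaped in the part before $x$, with $\sh V\equiv\sh W$. Then $U[x:=V]$ is shaped,
and
\[
(U[x:=V])^\circ\equiv U^\circ[x:=V^\circ],\qquad
\sh(U[x:=V])\equiv(\sh U)[x:=V^\circ].
\]
This is proved by induction on closures. The case $U=x$ says
$V^\circ\equiv\eta_{\sh W}(V^\circ)$, which is Clause~3. Now a shaped redex
$([x{:}W]U)\,V$ satisfies $\sh V\equiv\sh W$ by definition, so steps at the root
are settled. Inner steps follow by induction, because expansions and shapes depend
on a declaration only through its shape, and respect conversion of that shape.

Clause 5 is proved by induction on $T$. For a variable $x{:}W$ we have
$\typ(x^\circ)=\eta_{\sh W}(W^\circ)\equiv W^\circ$ by Clause~3. The other cases
are immediate.

For Clause 6, induction on closures gives $\typ(T[y:=V])\equiv(\typ T)[y:=V]$ for
both kinds of substitution. So the provisos of Definition~\ref{df:ld} with $n=1$
are preserved. Being long is preserved too.

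Clause 7 is proved by induction on $\sigma=(y{:}W{:}\alpha)\gamma$. Since $W$ is
$\alpha$-long, $Y=\eta_\alpha(y)$ is restricted-valid by induction, and
$\typ Y=\eta_\alpha(W)\equiv W$. Since $\typ T$ is $\sigma$-long, it converts to
an abstraction over $W$. So $T\,Y$ is restricted-valid. Its static type
$(\typ T)\,Y$ is $\gamma$-long by Clause~2 and stability, and the induction
hypothesis for $\gamma$ concludes.
\end{proof}

The \emph{restricted} $\LS$ is the subsystem of $\LS$ in which rule \eqref{e:app}
replaces \rn{pure}.

\begin{theorem}[elimination of extended applicability]\label{t:eta}\hfil
\begin{enumerate}
\item \emph{(Guidi's conjecture)} If $T$ is extended-valid in $L$, then $T$ is
shaped and its $\eta$-expansion $T^\circ$ is restricted-valid in $L^\circ$.
\item \emph{(failure with a universe)} If $S$ has a rule $(s,s,s)$, then some
closure is valid in $\LS$, but no $\eta$-expansion of its variable occurrences is
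valid in the restricted $\LS$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{t:sh}(1), Theorem~\ref{t:sh}(3) holds for all shaped terms of
$\LD$. By unfolding, confluence and Theorem~\ref{t:sh}(3--5), any shaped $T$ and
$U$ also satisfy the following.
\begin{itemize}
\item[(i)] If $\typ^nT\equiv U$ then $\sh T\equiv\sh U$.
\item[(ii)] If $\typ T\equiv U$ then $\typ(T^\circ)\equiv U^\circ$.
\item[(iii)] The term $\typ(T^\circ)$ is $(\sh T)$-long.
\end{itemize}

We prove Clause 1 by induction on closures, adding that $\sh T$ is sound in
$L^\circ$. Sorts and defined variables are immediate. A variable $x{:}W$ is
restricted-valid in $L^\circ$, and its static type $W^\circ$ is $(\sh W)$-long, so
Theorem~\ref{t:sh}(7) applies. For an abstraction over $W$, soundness again uses
that $W^\circ$ is $(\sh W)$-long. For an abbreviation it uses
Theorem~\ref{t:sh}(6). The proviso of an annotation is preserved by (ii).

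Consider an application $T\,V$. The term $\typ^n(uT)$ is shaped, and it reduces to
some $[y{:}W_0]U_0$ with $W_0\equiv\typ V$. This reduct is shaped as well. By (i),
$\sh T$ has the form $(y{:}W{:}\alpha)\gamma$, with $W\equiv W_0^\circ$ and
$\alpha\equiv\sh W_0$. By (i) and (ii) for $V$ and $W_0$, we get
$\sh V\equiv\alpha$ and $\typ(V^\circ)\equiv W$. So $T\,V$ is shaped. By (iii),
$\typ(T^\circ)$ converts to an abstraction over $W$, so $T^\circ\,V^\circ$ is
restricted-valid. The shape $\gamma[y:=V^\circ]$ is sound by
Theorem~\ref{t:sh}(6).

For Clause 2, take $\Gamma=a{:}s,\ c{:}a,\ r{:}[q{:}a][y{:}q]a$, and put
\[
A=[z{:}a]a,\qquad
H=[K{:}s]\bigl[g{:}[p{:}K][x{:}p]a\bigr]c,\qquad
G=[p{:}A][x{:}p]\,r\,(p\,c)\,(x\,c).
\]
Then $A:s$ by \rn{incl}, and $x\,c:p\,c$ by \rn{pure}. So $H\,A\,G$ is valid in
$\Gamma$.

Suppose that an expansion of this closure is valid in the restricted $\LS$. There
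a variable can be applied only if its declared type converts to an abstraction.
Since an expanded variable is applied, we find in turn that $a$, $c$, $K$ and the
$p$ of $H$ are not expanded. So $H$ and $A$ are unchanged, while $G$ becomes some
$G'=[p{:}A][x{:}B]M$. The variable $x$ is applied in $M$, so $B$ converts to an
abstraction. On the other hand, Theorem~\ref{t:pres}(2,1) gives
$G':[p{:}A][x{:}p]a$. Two uses of Theorem~\ref{t:str}(5) then give $B\equiv p$, a
contradiction.
\end{proof}

The conjecture reappears in \cite[Appendix A.4]{Gui21}, where $n=0$ is asked in
place of $n=1$. By Theorem~\ref{t:sh}(3), our expansion meets $n=0$ as well at
every application of the original term. No expansion meets it at all applications
in general: an $\eta$-expansion of $x\,z$ still applies $x$, and a declared
variable does not convert to an abstraction.

\section{Conclusion and Future Work}\label{s:concl}

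We defined a calculus $\LS$ that adds the universes of an arbitrary PTS to the
core of $\LD$. It keeps confluence and preservation, and loses uniqueness of types
only at types that end in a sort (Theorem~\ref{t:pres}). In a context of $\lS$ it
inhabits exactly the types of $\lS$ that $\lS$ does (Theorem~\ref{t:cons}). In
$\LD$, which has no universes, the extended applicability condition can be removed
by expanding variables. With a universe this local method fails
(Theorem~\ref{t:eta}), although conservativity still holds.

Three matters are left aside. Our conversion is $\beta$-conversion, whereas Aut-QE
also has $\eta$-conversion and a mechanism of definitions, so our theorems do not
cover that language literally. We do not address normalization or decidability of
$\LS$ for a normalizing $S$. Finally, unlike those of \cite{Gui14}, our proofs
have not been checked by machine.

\appendix
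\section{Summary of Notation}\label{a:not}

\begin{tabular}{lll}
$\Gamma\vdash M\ok$, $\Gamma\vdash M:A$ & validity and type assignment in $\LS$ &
Figure~\ref{f:rules}\\
$M\cdot_DN$, $M^-$ & labelled application, deletion of labels &
Definition~\ref{df:lab}\\
$\pre M$, $F\preceq G$ & lower bound on types, and its order &
Section~\ref{p:lab}\\
$\Delta\vdash_SP:T$, $|P|$ & judgment of $\lS$, erasure & Section~\ref{d:pts}\\
$T\simeq T'$ & conversion up to the final sort & Section~\ref{d:pts}\\
$P\cut k$, $P\co Q$ & coercion & Definition~\ref{df:co}\\
$M\rhd_0P$, $M\rhd P$ & elaboration, without and with reduction &
Definition~\ref{df:elab}\\
$A\approx B$ & convertible, or having a common code & Definition~\ref{df:code}\\
$M\in A$, $M\in'A$ & membership & Definition~\ref{df:mem}\\
$uT$, $\typ T$ & unfolding and static type in $\LD$ & Section~\ref{d:shape}\\
$\eta_\sigma(T)$ & expansion along a shape & Definition~\ref{df:shape}\\
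$T^\circ$, $\sh T$ & expansion and shape of a term & Definition~\ref{df:exp}
\end{tabular}

\end{document}
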